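# Exact Non-linearity Thresholds for Redistribution Mechanisms with Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $p\ge2$ heterogeneous objects is to be assigned to $n\ge p+2$ unit demand agents by a feasible, individually rational Groves mechanism that returns as much of the Clarke surplus as it can. Gujar and Narahari showed that linear rebate functions have redistribution index zero in this setting. We determine how much non-linearity is needed. Say that a rebate function has *order* at most $d$ if, once the relative order of all bid components is fixed, it is a sum of arbitrary functions of at most $d$ agents' bids each. For identical objects, order one is worst case optimal. For heterogeneous objects, we prove that a non-zero index is possible if and only if $d\ge p$. In particular, rebates that are linear in the sorted bid components have index zero, a case that had been left open. We then prove that order $2p-1$ suffices for worst case optimality, and that it is necessary when $n\ge8p$. Finally, when types lie in a closed convex cone and bids are ranked by their largest component, we show that linear rebates can have non-zero index exactly when all non-zero types have the same set of favorite objects.

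## 1. Introduction

Suppose that $p$ different objects are available and that each of $n$ agents can use one of them. The Clarke mechanism assigns the objects efficiently and makes truthful bidding a dominant strategy. It also collects money, which is wasted if there is no seller. This surplus cannot always be returned in full (Green & Laffont, 1979). Part of it can be returned by paying each agent a *rebate* that depends only on the other agents' bids. Three things are asked of the rebates:

1. Feasibility: their sum never exceeds the surplus.
2. Individual rationality: no agent loses by participating.
3. A large *redistribution index*, which is the fraction of the surplus returned in the worst case.

For identical objects, the best rebate is simple: sort the other bids and take a fixed linear combination of them. For heterogeneous objects, the main theorem of Gujar and Narahari (2011, Theorem 3) says that a fixed linear combination of the ranked bid vectors has index zero.

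That theorem leaves open how far from linear a useful rebate must be. One could sort the individual bid components, let the coefficients depend on the outcome of the sort, or add non-linear terms in two or three bids. In this paper we allow all of this. The rebate may use the relative order of all bid components freely, and we count only the number of agents whose numerical bids enter a single term. We call this number the *order* of the rebate. We find the least order that gives a non-zero index and, for $n\ge8p$, the least order that gives the optimal index.

### 1.1 Relevant Work

Bailey (1997) and Cavallo (2006) proposed rebates based on the surplus that arises without the agent. Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal (WCO) mechanism for identical objects.

Gujar and Narahari (2011) proved the impossibility theorem above, designed linear rebates for valuations that are multiples of one vector, and proposed the non-linear mechanism HETERO. They noted that their theorem does not cover rebates linear in the sorted bid components. They also asked for a characterization of the settings in which linear rebates have non-zero index. Guo (2011) analyzed redistribution under gross substitutes, and Guo (2012) proved that HETERO is feasible and worst case optimal for unit demand. The optimal index is therefore known, and our subject is the form that a rebate must take. Manisha, Jawahar, and Gujar (2018) studied linear and non-linear rebates experimentally with neural networks. We know of no earlier extension of the impossibility theorem to non-linear rebates.

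Two of our tools are borrowed. Alternating sums over a cube of profiles are a classical device in the study of budget balance (Walker, 1980). The use of Euler characteristics to shorten inclusion–exclusion formulas is due to Naiman and Wynn (1992). Related decompositions of piecewise linear functions are given by Tran and Wang (2022) and by Koutschan, Ponomarchuk, and Schicho (2024).

### 1.2 Contributions and Outline

Throughout, $p\ge2$ and $n\ge p+2$. The following results concern feasible, individually rational mechanisms.

- Every mechanism of order less than $p$ has index zero, whether or not it is anonymous (Theorem 3). This extends the theorem of Gujar and Narahari and settles the case of sorted components.

- Let types lie in a closed convex cone, and rank bids by their largest component. Then linear rebates can have non-zero index if and only if all non-zero types have the same favorite objects (Theorem 4). This answers the characterization question for such domains.

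- The threshold $p$ is exact. For each $0\le k<p$, we construct a mechanism of order at most $p+2k$ with index at least $\frac{k+1}{p+k+1}\cdot\frac{n-p-1}{n}$ (Theorem 5).

- The optimal index is attained at order $2p-1$, however large $n$ is. At order $2p-2$, the index is at most $1-2/(p4^p)$ for all $n\ge2p-1$. For $n\ge8p$, the least order of a worst case optimal mechanism is exactly $2p-1$ (Theorem 6).

Section 2 gives the notation and the known results that we use. Section 3 proves the impossibility theorem, Section 4 treats restricted domains, and Section 5 treats orders $p$ and above. Section 6 concludes. The proofs of two lemmas are in the appendices.

## 2. Preliminaries and Notation

### 2.1 The Model and Notation

A bid profile is a non-negative matrix $v$ with one row per agent and one column per object. An allocation gives each agent at most one object and each object to at most one agent. Except in Section 4, every vector in $\mathbb R_+^p$ is a possible type. Table 1 lists the notation.

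| Symbol | Meaning |
|---|---|
| $n,\ p$ | Numbers of agents and of objects |
| $v_{ij}$ | Bid of agent $i$ for object $j$ |
| $y_i$ | Top bid of agent $i$, that is, $\max_j v_{ij}$ |
| $v_S,\ v_{-i}$ | Profile of the agents in $S$; profile without agent $i$ |
| $W(v)$ | Value of an efficient allocation |
| $t(v)$ | Clarke surplus (total Clarke payment) |
| $r_i(v_{-i})$ | Rebate to agent $i$ |
| $R(v)$ | Total rebate, $\sum_i r_i(v_{-i})$ |
| $e$ | Redistribution index |
| $e_d$ | Supremum of $e$ over feasible, individually rational mechanisms of order at most $d$ |

Table 1: Notation

Summing the Clarke payments in a profile with $m$ agents gives

$$t(v)=\sum_i W(v_{-i})-(m-1)W(v). \tag{1}$$

Agents who bid zero for everything can be deleted without changing $W$ or $t$.

### 2.2 Important Definitions

**Definition 1 (Redistribution Mechanism)** *A redistribution mechanism allocates efficiently, charges the Clarke payments, and pays each agent $i$ a rebate $r_i(v_{-i})$. It is feasible if $R\le t$ at every profile. Its redistribution index is $e=\inf_{v:\,t(v)>0}R(v)/t(v)$.*

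Such a mechanism is a Groves mechanism, so truthful bidding is a dominant strategy. Clarke utilities are non-negative, and they vanish for the zero type. Hence the mechanism is individually rational exactly when all rebates are non-negative. A feasible, individually rational mechanism therefore satisfies

$$0\le e\,t(v)\le R(v)\le t(v)\qquad\text{for all }v. \tag{2}$$

**Definition 2 (Pattern)** *The pattern of a profile records which entries are zero and, for every two entries, whether the first is less than, equal to, or greater than the second.*

**Definition 3 (Order)** *A function $F$ of a profile has order at most $d$ if, for every pattern $\pi$, there are functions $F_{\pi,S}$ such that*

$$F(v)=\sum_{|S|\le d}F_{\pi,S}(v_S)\qquad\text{for all $v$ with pattern $\pi$.}$$

*A mechanism has order at most $d$ if each $r_i$ has order at most $d$ as a function of $v_{-i}$.*

The functions $F_{\pi,S}$ need not be continuous, and different patterns may use unrelated functions. A linear combination of the sorted bid components has order at most one, whether the components are sorted together or object by object.

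The pattern of $v$ determines the pattern of every $v_S$. So a linear combination of functions of order at most $d$, each applied to a subprofile, again has order at most $d$. In particular, $R$ has order at most $d$ if the mechanism does.

**Definition 4 (Cube)** *An $m$-dimensional cube is a family of profiles $v(x)$, $x\in\{0,1\}^m$, in which each coordinate of $x$ affects the bid of only one agent, and different coordinates affect different agents. The alternating sum of $F$ on the cube is*

$$\Delta F=\sum_{x\in\{0,1\}^m}(-1)^{m-(x_1+\dots+x_m)}F(v(x)).$$

Equivalently, $\Delta F$ is the coefficient of $x_1\cdots x_m$ in the multilinear polynomial representing $F(v(x))$. A term that does not depend on some coordinate contributes zero to it. Thus $\Delta F=0$ whenever all profiles of the cube have the same pattern and $F$ has order less than $m$.

### 2.3 Optimal Redistribution and Clarke Prices

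**Theorem 1** *(Moulin, 2009; Guo & Conitzer, 2009; Guo, 2012) No feasible, individually rational redistribution mechanism has index greater than*

$$e^*=1-\frac{\binom{n-1}{p}}{\sum_{j=p}^{n-1}\binom{n-1}{j}}.$$

*HETERO is feasible and individually rational, and has index $e^*$.*

The upper bound already holds for identical objects. It covers non-anonymous mechanisms too, since averaging over permutations of the agents preserves (2). We need only one further fact about HETERO, which is part of its definition (Gujar & Narahari, 2011, Equation 14): its rebate to agent $i$ is a linear combination, with constant coefficients, of the surpluses $t(v_S)$ with $i\notin S$.

At a price vector $Q\in\mathbb R_+^p$, agent $i$ has payoff $v_{ij}-Q_j$ from object $j$ and payoff $0$ from receiving nothing. We say that $Q$ *supports* an allocation if every agent receives an option of highest payoff. We call $Q$ *competitive* if it supports some allocation. We call it *Walrasian* if it supports an allocation in which all unassigned objects have price zero.

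**Theorem 2** *(Shapley & Shubik, 1971; Leonard, 1983) Every profile $v$ has a coordinatewise least Walrasian price vector $P(v)$. This vector supports every efficient allocation, and $t(v)=\sum_jP_j(v)$.*

**Lemma 1** *For every profile $v$:*

1. *$P(v)\le Q$ for every competitive $Q$.*
2. *$P(v_S)\le P(v)$, and hence $t(v_S)\le t(v)$, for every set $S$ of agents.*
3. *If $v$ has $n>p$ agents, then $\sum_i t(v_{-i})\ge(n-p-1)\,t(v)$.*

These facts are not new. See Demange, Gale, and Sotomayor (1986) for the first and Guo (2011) for bounds of the third kind. Short proofs are in Appendix B.

## 3. Impossibility of Non-Zero Redistribution Index below Order $p$

We prove slightly more than the bound on the order. Call a row or a column of the bid matrix a *line*. A term of the rebate may then use the entire bids of some agents together with all bids for some objects.

**Theorem 3** *Consider a feasible, individually rational redistribution mechanism. Suppose that, on each pattern, every $r_i$ is a finite sum of terms, each depending only on the entries in at most $p-1$ lines. Then the redistribution index is zero. In particular, $e_d=0$ for all $d<p$.*

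**Proof:** Fix $\eta\in(0,1)$. For $x\in\{0,1\}^p$, put $\varepsilon_i=1$ if $x_i=1$ and $\varepsilon_i=\eta$ if $x_i=0$. Let $a_i=3(p+1-i)$. In the profile $v(x)$, each agent $i\le p$ bids $a_i$ for every object, except that

$$v_{ii}=a_i+\varepsilon_i\quad(i<p),\qquad v_{pp}=a_p-\varepsilon_p.$$

All other agents bid zero.

<u>Observation 1:</u> $\Delta R=0$. The entries in row $i\le p$ lie in $[a_i-1,a_i+1]$. These intervals are disjoint and do not contain zero. The comparisons within a row do not depend on $x$ either, so all the profiles $v(x)$ have the same pattern. Only the entries $v_{11},\dots,v_{pp}$ vary, and a line contains at most one of them. Every term of $R$ is therefore independent of some $x_i$.

<u>Observation 2:</u> $t(v(x))=(p-1)\min_i\varepsilon_i$. Delete the agents who bid zero, and let $Y=y_1+\dots+y_p$. Any $p-1$ of the remaining agents can all obtain their top bids: each agent $l<p$ takes object $l$, and agent $p$, if present, takes the object of the absent agent. Thus $W(v_{-i})=Y-y_i$.

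With all $p$ agents present, either someone receives nothing, at a loss of at least $3$ relative to $Y$, or some agent $i$ receives object $p$, at a loss of $\varepsilon_i$. In the second case the others can obtain their top bids as above. Hence $W(v)=Y-\min_i\varepsilon_i$, and (1) gives the claim.

Now write $\mathbf 1=(1,\dots,1)$. By (2) and Observation 2, $R(v(\mathbf 1))\ge e(p-1)$, while $0\le R(v(x))\le(p-1)\eta$ for every $x\ne\mathbf 1$. The sum $\Delta R$ has $2^{p-1}$ terms with a minus sign, so Observation 1 gives

$$e(p-1)\le R(v(\mathbf 1))\le2^{p-1}(p-1)\eta.$$

Letting $\eta\to0$ shows that $e=0$. $\square$

The proof uses the form of the rebates only on the profiles $v(x)$. There, the non-zero bid vectors strictly dominate one another in a fixed sequence. Any ranking of the agents that respects strict domination therefore lists the bids in the same way throughout the cube. The ranking of Gujar and Narahari (2011, Appendix A) is of this kind, because replacing an agent in an allocation by a strictly dominating one increases its value. So the proof covers their linear rebates, and their Theorem 3 follows.

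The ties in the construction are inessential. For fixed $\eta$, we can add the same small positive matrix to all $v(x)$ so that all entries become distinct and the profiles still share a pattern. Since $t$ is continuous, the same bound follows as this matrix tends to zero.

## 4. Linear Redistribution Mechanisms when Valuations Lie in a Convex Cone

One way around Theorem 3 is to restrict the types. Let every type lie in a closed convex cone $\Theta\subseteq\mathbb R_+^p$ with $\Theta\ne\{0\}$. In this section, feasibility, individual rationality and the index refer to profiles in $\Theta^n$.

We call a rebate *linear* if it is an affine function of the other agents' bid vectors, listed in decreasing order of top bid. Ties may be broken by any rule.

**Definition 5 (Common Favorites)** *For $\theta\ne0$, let $\mathrm{Fav}(\theta)$ be the set of objects $j$ that maximize $\theta_j$. We say that $\Theta$ has common favorites if $\mathrm{Fav}(\theta)$ is the same for all non-zero $\theta\in\Theta$.*

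**Theorem 4** *A feasible, individually rational mechanism with linear rebates and non-zero redistribution index exists on $\Theta$ if and only if $\Theta$ has common favorites.*

**Proof:**

*The "if" part.* Let $T$ be the common set of favorites, and let $k=|T|$. The types with top bid $1$ form a compact set. So there is $\delta\in(0,1]$ such that $\theta_j\le(1-\delta)\max_l\theta_l$ for all $\theta\in\Theta$ and $j\notin T$. Number the agents so that $y_1\ge\dots\ge y_n$. We claim that

$$k\delta\,y_{k+1}\le t(v)\le p\,y_{k+1}. \tag{3}$$

The uniform price $y_{k+1}$ supports the allocation that gives $T$ to the first $k$ agents and nothing to the rest. The upper bound follows from Lemma 1.

In an efficient allocation, some agent $i\le k+1$ receives no object of $T$. His payoff at $P(v)$ is at most $(1-\delta)y_i$. Hence $P_l(v)\ge\delta y_i\ge\delta y_{k+1}$ for all $l\in T$, which is the lower bound.

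Pay each agent $k\delta/n$ times the $(k+1)$-st highest top bid among the others. This rebate is linear, since the top bid is the bid for a fixed object of $T$. It is non-negative and at most $k\delta y_{k+1}/n$, with equality for at least $n-k-1$ agents. By (3), the mechanism is feasible, and its index is at least $k\delta(n-k-1)/(np)>0$.

*The "only if" part.* Suppose that two non-zero types have different sets of favorites. The segment between them consists of non-zero types. If $\theta'$ is close enough to $\theta$, then $\mathrm{Fav}(\theta')\subseteq\mathrm{Fav}(\theta)$. If this inclusion were never strict, $\mathrm{Fav}$ would be locally constant on the segment, and hence constant. So there are types $u,w\in\Theta$, which we scale to have top bid $1$, with

$$T:=\mathrm{Fav}(w)\subsetneq\mathrm{Fav}(u).$$

Let $k=|T|$. For $x\in\{0,1\}^{k+1}$, let agent $i\le k+1$ bid $2(k+2-i)u+x_iw$, and let the others bid zero. These bids lie in $\Theta$. The top bids $2(k+2-i)+x_i$ are strictly decreasing in $i$ for every $x$. Thus $R$ is an affine function of $x$. As $k+1\ge2$, we have $\Delta R=0$.

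Suppose that some $x_i=0$. Then agent $i$ can take an object of $\mathrm{Fav}(u)\setminus T$ while the other $k$ non-zero agents share $T$. Zero prices support this allocation, so $t=0$, and $R=0$ by (2). It now follows from $\Delta R=0$ that $R=0$ at $x=\mathbf 1$ as well.

At $x=\mathbf 1$, however, $k+1$ agents have the same $k$ favorites. Zero prices are not competitive, so $t>0$. The index is therefore zero. $\square$

The scaling based valuations of Gujar and Narahari form a ray, so they have common favorites. So does the full-dimensional cone defined by $\theta_j\le(1-\delta)\theta_1$ for all $j>1$, where $0<\delta<1$. The cone $\theta_1\ge\dots\ge\theta_p$ does not. Agreement on a weak ranking of the objects is thus not enough for linear rebates.

## 5. Non-linear Redistribution Mechanisms of Least Order

We return to unrestricted types. The pattern of a profile does not reveal who wins, so it is not evident that $t$ can be split into terms with few agents each. The following lemma, proved in Appendix A, provides such a splitting.

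**Lemma 2** *Fix a set $B$ of agents, a set $K$ of $k\ge1$ objects and, for each $j\in K$, an ordering of the agents outside $B$. Let $D$ be the set of profiles in which the agents outside $B$ bid zero for objects outside $K$, and their bids for each $j\in K$ are non-increasing along the given ordering. On $D$, the surplus $t$ is a finite sum of functions, each depending only on the bids of $B$ and of at most $2k-1$ other agents.*

### 5.1 The Truncation Mechanism

Fix an integer $k$ with $0\le k<p$. For a profile $v$ with any number of agents, define an estimate $g(v)$ of the surplus as follows.

- Let $\tau\ge0$ be the least number for which there is a set $K$ of $k$ objects such that at most $p$ agents bid more than $\tau$ for some object outside $K$. This least number exists, and it is zero or an entry of $v$.
- Take the lexicographically first such $K$, and let $B$ be the corresponding set of at most $p$ agents.
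- Form $v'$ by keeping the bids of $B$ and putting $v'_{ij}=\max(v_{ij}-\tau,0)$ for $i\notin B$.
- Put $g(v)=\lambda\,\bigl(t(v')+p\tau\bigr)$, where $\lambda=\frac{k+1}{p+k+1}$.

The *truncation mechanism* pays $r_i=g(v_{-i})/n$. This is the rebate of Bailey and Cavallo with $g$ in place of $t$.

**Theorem 5** *The truncation mechanism is deterministic, anonymous, feasible and individually rational. Its order is at most $p+2k$, and its redistribution index is at least*

$$\frac{k+1}{p+k+1}\cdot\frac{n-p-1}{n}.$$

*Consequently, $e_d>0$ if and only if $d\ge p$.*

**Proof:** The definition of $g$ is deterministic and symmetric in the agents.

Step 1: $g$ has order at most $p+2k$. The pattern of $v$ determines $K$ and $B$. It also determines either that $\tau=0$ or the position of an entry equal to $\tau$. On a fixed pattern, $\tau$ is thus a function of one agent's bid. In $v'$, the agents outside $B$ bid zero outside $K$.

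If $k=0$, then $t(v')=t(v_B)$, which involves at most $p$ agents. If $k\ge1$, order the agents outside $B$ by their bids in $v$ for each $j\in K$. These orderings can be fixed on the pattern, and truncation keeps the bids non-increasing along them. By Lemma 2, $t(v')$ is a sum of terms that each use at most $p+2k-1$ rows of $v'$. Each term is a function of the same rows of $v$ and of $\tau$, so it involves at most $p+2k$ agents.

Step 2: $t(v')\le t(v)$. By Lemma 1, it suffices to show that $P=P(v)$ is competitive for $v'$. Start from an allocation that $P$ supports for $v$. Agents in $B$ keep their options. For $i\notin B$, the new payoff from object $j$ is $\max(v_{ij}-P_j-\tau,\,-P_j)$. If his old best payoff exceeded $\tau$, his object is still a best option. Otherwise, receiving nothing is a best option.

Step 3: $t(v)\le t(v')+p\tau$. We show that the prices $Q_j=P_j(v')+\tau$ are competitive for $v$. Start from an allocation that $P(v')$ supports for $v'$. For an agent in $B$, the payoffs from all objects fall by $\tau$, so either his old option or receiving nothing is best. For $i\notin B$, we have

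$$v_{ij}-Q_j\le v'_{ij}-P_j(v'),$$

with equality whenever the right side is positive. He keeps his object if his old best payoff was positive, and otherwise receives nothing.

Step 4: $(k+1)\tau\le t(v)$. Let $K'$ consist of $k$ objects with the highest prices in $P(v)$, and let $\sigma$ be the highest price outside $K'$. An agent who bids more than $\sigma$ for an object outside $K'$ has a positive best payoff, so he receives an object in an efficient allocation. There are at most $p$ such agents. Hence $\tau\le\sigma$. Also $t(v)\ge(k+1)\sigma$, since $k+1$ prices are at least $\sigma$.

Step 5: Steps 2 to 4 give

$$t(v)\le t(v')+p\tau\le\Bigl(1+\frac p{k+1}\Bigr)t(v),$$

that is, $\lambda t\le g\le t$. The rebates are therefore non-negative, and Lemma 1 yields

$$\lambda\,\frac{n-p-1}{n}\,t(v)\le\frac\lambda n\sum_it(v_{-i})\le R(v)\le\frac1n\sum_it(v_{-i})\le t(v).$$

This proves feasibility and the bound on the index. The last assertion follows from the case $k=0$ and Theorem 3. $\square$

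For $0<\varepsilon\le1$, the choice $k=\lfloor\varepsilon p/2\rfloor$ gives order at most $(1+\varepsilon)p$ and index at least $\frac{\varepsilon}{2+\varepsilon}\cdot\frac{n-p-1}{n}$. The first factor does not depend on $p$.

### 5.2 The Order Needed for Worst Case Optimality

**Theorem 6**

1. *The Clarke surplus and the HETERO mechanism have order at most $2p-1$. Hence $e_d=e^*$ for all $d\ge2p-1$.*
2. *If $d\le2p-2$ and $n\ge2p-1$, then $e_d\le1-\dfrac{2}{p\,4^p}$.*
3. *If $n\ge8p$, then $e_d=e^*$ if and only if $d\ge2p-1$.*

**Proof:**

*Part 1.* Apply Lemma 2 with $B=\emptyset$ and with $K$ the set of all objects. Given a pattern, choose the orderings to agree with it. This shows that $t$ has order at most $2p-1$, for any number of agents. Each HETERO rebate is a linear combination of surpluses of subprofiles, so it has order at most $2p-1$ too. Theorem 1 now gives $e_d=e^*$.

*Part 2.* We construct a cube with the $2p-1$ coordinates $x_1,\dots,x_{p-1},z_1,\dots,z_p$. Let $\alpha_l=2p(l+1)$.

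- For $j=1,\dots,p$, an agent $s_j$ bids $2j+z_j$ for object $j$.
- For $l=1,\dots,p-1$, an agent $f_l$ bids $\alpha_l$ for object $l$ and $\alpha_l+2(p-l)-1+x_l$ for object $p$.
- All other entries are zero.

The bids of the agents $s_j$ lie in disjoint intervals between $0$ and $\alpha_1$. The bid of $f_l$ for object $p$ lies strictly between $\alpha_l$ and $\alpha_{l+1}$. So all profiles of the cube have the same pattern.

In an efficient allocation, $f_l$ receives object $l$ or object $p$. Otherwise, giving him object $l$ would gain $\alpha_l$ and lose at most $2l+1$. Put $c=2p+\sum_{l<p}\alpha_l$. If no $f_l$ takes object $p$, then $s_p$ takes it, and the value is $c+z_p$. If $f_l$ takes object $p$, then $s_l$ takes object $l$, and the value is $c+x_l+z_l-1$. Therefore

$$W=c+\max\Bigl(z_p,\ \max_{l<p}(x_l+z_l-1)\Bigr)=c+1-(1-z_p)\prod_{l<p}(1-x_lz_l).$$

It follows that $|\Delta W|=1$. Apply (1) to the $2p-1$ non-zero agents. Each $W(v_{-i})$ is independent of one coordinate, so

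$$|\Delta t|=2p-2.$$

Next, consider the prices $Q_j=2j+1$. No agent $s_j$ has a positive payoff. Agent $f_l$ has payoff $\alpha_l-2l-1>0$ from object $l$ and payoff $\alpha_l-2l-2+x_l$ from object $p$. So $Q$ supports the allocation that gives object $l$ to $f_l$ for each $l$, and nothing to anyone else. By Lemma 1, $t\le p(p+2)$ throughout the cube.

Now take a feasible, individually rational mechanism of order at most $2p-2$. Then $\Delta R=0$. By (2), $0\le t-R\le(1-e)\,p(p+2)$ on the cube. The alternating sum has $4^{p-1}$ terms of each sign, so

$$2p-2=|\Delta(t-R)|\le4^{p-1}(1-e)\,p(p+2).$$

Since $4(p-1)\ge p+2$, we obtain

$$1-e\ge\frac{8(p-1)}{4^p\,p(p+2)}\ge\frac2{p\,4^p}.$$

*Part 3.* For $n\ge2p$, the denominator in Theorem 1 is at least $2^{n-2}$, so

$$1-e^*\le\binom{n-1}p2^{2-n}. \tag{4}$$

Increasing $n$ by one multiplies the right side by $n/(2(n-p))\le1$. Also $\binom{8p}{p}\le(8p)^p/p!\le24^p$. For $n\ge8p$, therefore,

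$$1-e^*\le\frac{4\cdot24^p}{256^p}=\frac{4\,(3/8)^p}{4^p}<\frac2{p\,4^p},$$

where the last step uses $p(3/8)^p<1/2$. Parts 1 and 2 complete the proof. $\square$

By (4), $e^*\to1$ as $n\to\infty$. So for fixed $p$ and $d$, the guaranteed fraction $e_d$ tends to $1$ if and only if $d\ge2p-1$.

## 6. Conclusion

We asked how many bids a single term of a rebate must combine when the order of all bid components is available for free. For $p\ge2$ heterogeneous objects and $n\ge p+2$ unit demand agents, we found the following.

- A non-zero redistribution index requires order $p$ (Theorem 3), and order $p$ is enough (Theorem 5).
- Worst case optimality is attained at order $2p-1$, and for $n\ge8p$ at no lower order (Theorem 6).
- On a closed convex cone of types, with bids ranked by top bid, linear rebates achieve a non-zero index exactly when the cone has common favorites (Theorem 4).

Two questions remain open. For $p\le d\le2p-2$ we have only bounds on $e_d$, and we do not know whether $e_p$ stays above a positive constant independent of $p$ when $n$ is large. For $n<8p$, we know only that the least order of a worst case optimal mechanism lies between $p$ and $2p-1$.

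## Appendix A. Decomposition of the Clarke Surplus

### A.1 A Short Inclusion–Exclusion Formula

A maximum can be written as an alternating sum of minima over all non-empty subsets. For linear functions on a convex set, it is enough to keep the subsets that tie for the maximum somewhere in that set. The proof follows the Euler characteristic method of Naiman and Wynn (1992).

**Claim 1** *Let $\ell_\mu$, $\mu\in M$, be finitely many linear functions that are non-negative on a convex subset $C$ of a Euclidean space, and let $L=\max_\mu\ell_\mu$. Let $\mathcal A$ consist of the non-empty sets $A\subseteq M$ for which some $z_A\in C$ satisfies $\ell_\mu(z_A)=L(z_A)$ for all $\mu\in A$. Then, for every $x$ in the closure of $C$,*

$$L(x)=\sum_{A\in\mathcal A}(-1)^{|A|+1}\min_{\mu\in A}\ell_\mu(x). \tag{5}$$

**Proof:** Both sides are continuous, so we may assume $x\in C$. Let $H\subseteq C$ be the convex hull of $x$ and one point $z_A$ for each $A\in\mathcal A$. Put

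$$H_\mu=\{z\in H:\ell_\mu(z)=L(z)\}.$$

Each $H_\mu$ is a compact convex polytope, possibly empty. For non-empty $A$, the intersection $\bigcap_{\mu\in A}H_\mu$ is non-empty exactly when $A\in\mathcal A$.

Fix $h$ with $0\le h<L(x)$, and let $U$ be the union of the sets $H_\mu$ with $\ell_\mu(x)>h$. Then $x\in U$, and we show that $U$ is star-shaped about $x$. Let $z\in H_\mu$ with $\ell_\mu(x)>h$, and let $z'=(1-s)z+sx$ with $0<s\le1$. Choose $\nu$ with $z'\in H_\nu$. We have $\ell_\nu(z')\ge\ell_\mu(z')$ and $\ell_\nu(z)\le\ell_\mu(z)$. By linearity, $\ell_\nu(x)\ge\ell_\mu(x)>h$, so $z'\in U$.

Thus $U$ is contractible and has Euler characteristic $1$. The Euler characteristic satisfies inclusion–exclusion on finite unions of compact polytopes, and it equals $1$ on a non-empty convex polytope. Hence

$$\sum_{A\in\mathcal A}(-1)^{|A|+1}\,\mathbb I\Bigl[\min_{\mu\in A}\ell_\mu(x)>h\Bigr]=1.$$

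For $h\ge L(x)$, the left side is zero. Integrating over $h\ge0$ gives (5). $\square$

### A.2 Proof of Lemma 2

Call the agents outside $B$ *outsiders*. By (1), it suffices to prove the assertion for $W$ in place of $t$, since it can then be applied to $v$ and to each $v_{-i}$.

Let $M$ be the set of allocations in which no outsider receives an object outside $K$, and let $\ell_\mu(v)$ be the value of the allocation $\mu$. On $D$ we have $W=\max_{\mu\in M}\ell_\mu$. Let $C\subseteq D$ consist of the profiles in which the outsiders' bids for each $j\in K$ are strictly decreasing along the given ordering. The set $C$ is convex, and its closure is $D$. So (5) holds for $W$ on $D$.

The term of (5) indexed by $A$ depends only on the agents who receive an object in some allocation of $A$. It remains to show that at most $2k-1$ of these are outsiders.

All allocations in $A$ are efficient at one profile $z\in C$. By Theorem 2, they are all supported by $P(z)$. An outsider with a positive best payoff at these prices receives an object of $K$ in every allocation of $A$. So there are at most $k$ such outsiders.

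- If there are exactly $k$, they occupy all of $K$ in every allocation of $A$, and no other outsider appears. The count is $k\le2k-1$.
- Otherwise there are at most $k-1$. Any further outsider $i$ who receives some $j\in K$ has payoff zero, so $z_{ij}=P_j(z)$. The outsiders' bids for $j$ are distinct, so there is at most one such outsider for each $j$. The count is at most $(k-1)+k$.

$\square$

## Appendix B. Proof of Lemma 1

*Part 1.* Let $P=P(v)$ support an allocation $\mu$ whose unassigned objects have price zero, and let $Q$ support $\nu$. Write $u_i(\cdot)$ for the best payoff of agent $i$ at given prices. Let $J=\{j:Q_j<P_j\}$, and let $I$ be the set of agents who receive objects of $J$ under $\mu$. The prices $P_j$ are positive on $J$, so $|I|=|J|$.

For $i\in I$ we have $u_i(Q)>u_i(P)$, which forces $\nu(i)\in J$. Thus $\nu$ maps $I$ onto $J$. For $i\notin I$, it follows that $\nu$ gives $i$ no object of $J$, and hence $u_i(Q)\le u_i(P)$.

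At the prices $\min(P,Q)$, the best payoff of agent $i$ is $\max(u_i(P),u_i(Q))$. These prices therefore support the allocation that follows $\nu$ on $I$ and $\mu$ elsewhere. That allocation assigns the same objects as $\mu$, so $\min(P,Q)$ is Walrasian. Minimality of $P$ gives $P\le Q$.

*Part 2.* The vector $P(v)$ is competitive for $v_S$, so Part 1 applies.

*Part 3.* Let $\mu$ be efficient, and let $A$ be the set of at most $p$ agents who receive objects. For each $i\notin A$, the allocation $\mu$ is efficient for $v_{A\cup\{i\}}$, so it is supported there by $Q^i=P(v_{A\cup\{i\}})$. Let $Q$ be the coordinatewise maximum of the vectors $Q^i$.

We check that $Q$ supports $\mu$ for $v$. For $i\notin A$, receiving nothing is best at $Q^i$ and hence at $Q$. For an agent of $A$ who holds object $l$, choose $i$ with $Q_l=Q^i_l$. Passing from $Q^i$ to $Q$ leaves the price of $l$ unchanged and lowers no other price, so $l$ is still best for him.

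By Part 1, $P(v)\le Q$. So for each object $j$ there is a set $S_j$ of at most $p+1$ agents with $P_j(v_{S_j})\ge P_j(v)$. By Part 2, $P_j(v_{-i})\ge P_j(v)$ for each of the at least $n-p-1$ agents $i\notin S_j$. Summing over $i$ and $j$ completes the proof. $\square$
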